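\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{microtype}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bigO}{\mathcal{O}}

\title{Covering and packing mixed-integer linear programs with a fixed number of rounds of cuts: Approximate formulations for the split closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
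\maketitle

\begin{abstract}
We study cutting planes for covering and packing mixed-integer linear programs with nonnegative data, bounded variables, variable upper bounds and any number of constraints. For fixed $r$ and $\epsilon>0$, we construct in polynomial time a linear relaxation whose bound, for every nonnegative objective, is at least as strong as that of the $r$-th split closure up to a factor $1+\epsilon$. The relaxation does not depend on the objective. The result still holds if, for a fixed $t$, every round adds all $t$-dimensional lattice cuts and all cuts from $t$ aggregated constraints. Earlier results of this kind concern the Chv\'atal--Gomory closure of pure integer programs and, for covering, achieve polynomial size only when the coefficients are small. Taking $t$ equal to the number of constraints gives the approximate formulations for covering and packing programs with a fixed number of constraints that Grobben, Moura and Yaman asked for.
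\end{abstract}

\section{Introduction}

We consider covering mixed-integer linear programs of the form
\begin{align}
\min\;\; & f^Ty+v^Ts \notag\\
\text{s.t.}\;\; & Ay+Gs\ge d, \label{eq:rows}\\
& 0\le s_e\le y_i && \forall i\in[n],\ e\in C_i, \label{eq:vub}\\
& y_i\in\{0,1\} && \forall i\in[n], \notag
\end{align}
where $A$, $G$ and $d$ have $m$ rows and nonnegative integer entries, and the possibly empty sets $C_1,\dots,C_n$ partition the continuous variables. In the packing variant, the objective is maximized and \eqref{eq:rows} is reversed. The objective is nonnegative unless stated otherwise. We denote by $X$ the feasible set, assumed nonempty, by $R$ its linear relaxation, and by $N$ the encoding length of the constraints. Bounded general integer variables are treated in Section~\ref{sec:consequences}.

These models include set cover, stable set, multidimensional knapsack and uncapacitated facility location. They also include the covering problem \textsc{p} of \citet{GMY} and its packing variant, in which demands are met by variables satisfying $\ell_{ij}y_i\le x_{ij}\le c_{ij}y_i$; it suffices to substitute $x_{ij}=\ell_{ij}y_i+(c_{ij}-\ell_{ij})s_{ij}$. \citet{GMY} give approximation schemes for fixed $m$. They ask for an approximate linear formulation of \textsc{p}, and for an explicit one of the packing variant with $m=1$.

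A main reason to study sets with few constraints is that they supply cuts for programs with many constraints. A solver aggregates a few rows or picks a disjunction, derives cuts, and repeats. Our question is whether a small linear program can match everything that a fixed number of such rounds achieves.

To make this precise, write $p=(y,s)$, and let $\cB$ be the polytope defined by \eqref{eq:vub} and $0\le y\le1$. Fix an integer $t\ge1$. The \emph{elementary sets} of a compact convex set $K\subseteq\cB$ are
\begin{align}
H&=\{p\in K:\ \Pi y\in\Z^t\}, && \text{where } \Pi\in\Z^{t\times n}, \tag{L}\label{eq:L}\\
H&=\{p\in\cB:\ y\in\Z^n,\ Dp\ge g\}, && \text{where $Dp\ge g$ has $t$ rows and is valid for $K$.} \tag{A}\label{eq:A}
\end{align}
Let $\cl_t(K)$ be the intersection of $\conv(H)$ over all elementary sets, and let $\cl^r_t$ be the $r$-fold iterate of $\cl_t$. The operator $\cl_t$ preserves inclusions. The set $\cl_t(K)$ lies in $K$ (take $\Pi=0$) and contains all points of $K$ with integral $y$.

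Type \eqref{eq:L} with $t=1$ gives the split closure of \citet{CKS}, and thus all Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts. Larger $t$ gives the lattice closure \citep{DGM}, which includes $t$-branch split cuts and cuts from $t$-dimensional lattice-free sets. Type \eqref{eq:A} gives multi-row aggregation cuts \citep{BDDMP}. In particular, $\cl_t(R)=\conv(X)$ when $t\ge m$.

The split closure is often very strong in computations \citep{BS}, but separating over it is $\mathsf{NP}$-hard \citep{CL}. For pure integer packing and covering programs, \citet{BDDMP,BDDM} compare such closures with simpler relaxations up to constant factors. To our knowledge, polynomial-size approximations within $1+\epsilon$ of a fixed-rank closure of this kind have been published only for the weaker Chv\'atal--Gomory closure of binary programs. For covering, they are due to \citet{BZ}, \citet{Mas} and \citet{FHW}. These constructions need small coefficients; for arbitrary coefficients, the formulation of \citet{FHW} has quasi-polynomial size. For packing, \citet{Mas} gives a semidefinite formulation and \citet{EFRW} give a linear one.

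All these arguments use the fact that a Chv\'atal--Gomory cut has integer coefficients and moves the right-hand side by less than one. Hence only cuts with a small integer right-hand side matter. Split cuts have real coefficients and involve continuous variables, so this reduction does not apply to them.

For a fixed number of constraints and integer variables, approximate formulations are given by \citet{Bie}, \citet{BM} and \citet{Pri}. The covering formulations depend on the objective, and \citet{Pri} asks whether this can be avoided. For one covering constraint, \citet{BFHS} obtain an objective-independent formulation of quasi-polynomial size with gap $2+\epsilon$.

\subsection*{Contributions}

For fixed $t$, $r$ and $\epsilon$, we construct in polynomial time a linear extended formulation of a polytope $Q$ with $X\subseteq Q\subseteq R$ such that, for every $a\ge0$,
\[
\min_{p\in\cl^r_t(R)}a^Tp\le(1+\epsilon)\min_{p\in Q}a^Tp \quad\text{(covering)},\qquad
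\max_{p\in Q}a^Tp\le(1+\epsilon)\max_{p\in\cl^r_t(R)}a^Tp \quad\text{(packing)}.
\]
The number of constraints and the coefficients are arbitrary. As in the work on the Chv\'atal--Gomory closure, $Q$ need not contain the closure, so its bound may be stronger.

In Section~\ref{sec:shallow}, we show that a point can violate a cut only by the contribution of a bounded number of its fractional variables. For aggregation cuts, this is the rounding argument behind the schemes of \citet{FC} and \citet{GMY}. Those schemes enumerate the expensive items of one objective. Our formulation must do so for all cuts at once, and in nested rounds.

Section~\ref{sec:selection} builds an operator that fixes a variable to one without knowing which variables are expensive. It needs polynomial-size monotone formulas for weighted threshold functions, which we construct in the appendix. Section~\ref{sec:covering} proves the covering result (Theorem~\ref{thm:covering}). Its main idea is that variables which the operator is unlikely to fix to one can be set to zero, and that this remains true after each round of cuts.

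Section~\ref{sec:packing} proves the packing result (Theorem~\ref{thm:packing}), which for $r=1$ also allows objectives of arbitrary sign. Section~\ref{sec:consequences} gives the algorithmic consequence and answers the questions of \citet{GMY} and \citet{Pri} mentioned above. Section~\ref{sec:conclusion} discusses limits and open problems.

\section{Rounding and the depth of cuts}\label{sec:shallow}

We call $p_i=(y_i,(s_e)_{e\in C_i})$ the $i$-th \emph{block} of $p$, and we split coefficient vectors into blocks in the same way. Let $J(p)=\{i:0<y_i<1\}$. For $\zeta\in[0,1]^{J(p)}$, let $p[\zeta]\in\cB$ be obtained from $p\in\cB$ by multiplying each block $i\in J(p)$ by $\zeta_i/y_i$. We write $x^+=\max\{x,0\}$, and a maximum over the empty set is zero.

We use the flatness theorem \citep{KL}: there is a positive integer $\omega=\bigO(t^2)$ such that every nonempty compact convex subset of $\R^k$, $k\le t$, without integer points has width at most $\omega$ in some nonzero integer direction. Throughout, $\kappa=2\omega t=\bigO(t^3)$.

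\begin{lemma}\label{lem:lattice}
Let $\Pi\in\Z^{t\times n}$ and $y\in[0,1]^n$. One can lower the fractional entries of $y$ by a total of at most $\kappa$ so that the resulting vector $y'\in[0,1]^n$ satisfies $\Pi y'\in\Z^t$. The same holds for raising them.
\end{lemma}
\begin{proof}
We show by induction that a total of $2\omega k$ suffices when $\Pi$ has $k\le t$ rows. The case $k=0$ is trivial. Consider the vectors $\Pi y'$ that can be reached by lowering fractional entries by a total of at most $2\omega$. If one is integral, we are done. Otherwise, they form a set of width at most $\omega$ in a primitive direction $c\in\Z^k$.

Let $\pi=\Pi^Tc$. The fractional entries $y_i$ with $\pi_i>0$ sum to at most $\omega$, since otherwise lowering them would change $\pi^Ty$ by more than $\omega$. The same holds for those with $\pi_i<0$. Set all these entries to zero. Now $y$ is integral on the support of $\pi$, so $\pi^Ty$ is an integer that later steps do not change. Extend $c^T$ to a unimodular matrix $U$ and apply induction to the other $k-1$ rows of $U\Pi$.

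For raising, apply the result to $\mathbf 1-y$.
\end{proof}

\begin{lemma}\label{lem:maps}
Let $\chi\colon\cB\to\cB$ be an affine map that fixes some of the $y_i$ to constants in $\{0,1\}$ and leaves the others unchanged. Suppose that $\chi(K)\subseteq K$. For every elementary set $H$ of $K$, there is an elementary set $H'$ of $K$ with $\chi(H')\subseteq H$. Consequently, $\chi(\cl_t(K))\subseteq\cl_t(K)$.
\end{lemma}
\begin{proof}
In type \eqref{eq:L}, set to zero the columns of $\Pi$ whose variables are fixed by $\chi$. In type \eqref{eq:A}, use the system $D\chi(p)\ge g$, which is valid for $K$.
\end{proof}

We call $K$ \emph{increasing} if $p\in K$ and $p\le p'\in\cB$ imply $p'\in K$. The relaxation of a covering program is increasing. An inequality $a^Tp\ge1$ with $a=(f,v)\ge0$ is \emph{shallow} for $K$ if
\[
a^Tp+\kappa\max_{i\in J(p)}f_i\ge1\qquad\text{for all }p\in K.
\]

\begin{proposition}\label{prop:shallow}
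Let $K\subseteq\cB$ be nonempty, compact, convex and increasing. Then $\cl_t(K)$ is increasing. Moreover, every nonnegative vector that satisfies all shallow inequalities for $K$ dominates a point of $\cl_t(K)$.
\end{proposition}
\begin{proof}
For $a=(f,v)$ of arbitrary sign, let $\chi_a$ be the following map. It first sets $y_i=1$ whenever $f_i+\sum_{e\in C_i}\min\{v_e,0\}<0$. It then sets $s_e=y_i$ whenever $e\in C_i$ and $v_e<0$. For $p\in\cB$, we have $p\le\chi_a(p)\in\cB$ and $a^T\chi_a(p)\le a^Tp$. The affine function $a^T\chi_a(p)$ has a nonnegative linear part.

Let $\mathcal I$ consist of the inequalities $a^Tp\ge1$ with $a\ge0$ that are valid for some elementary set. If $a^Tp\ge b$ is valid for an elementary set, then so is $a^T\chi_a(p)\ge b$, by Lemma~\ref{lem:maps}, and the latter implies the former on $\cB$. Hence $\cl_t(K)$ is the set of points of $\cB$ that satisfy $\mathcal I$. In particular, it is increasing.

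We next show that each inequality of $\mathcal I$ is shallow. Let it be valid for $H$, and let $p\in K$. In type \eqref{eq:L}, Lemma~\ref{lem:lattice} reaches $H$ by raising the fractional $y_i$ by a total of at most $\kappa$, with $s$ unchanged. In type \eqref{eq:A}, replace each row $D_kp\ge g_k$ by $D_k\chi_{D_k}(p)\ge g_k$. The new rows are valid for $K$ and make $H$ smaller, so we may assume $D\ge0$. Take a vertex $\zeta$ that minimizes $a^Tp[\zeta]$ subject to $Dp[\zeta]\ge g$ and $\zeta\in[0,1]^{J(p)}$. Its value is at most $a^Tp$, and it has at most $t\le\kappa$ fractional entries. Raising the corresponding $y_i$ to one gives a point of $H$. In both types, shallowness follows.

Finally, let $p\ge0$ satisfy $\mathcal I$. Let $p'$ be the largest point of $\cB$ below $p$, given by $y'_i=\min\{y_i,1\}$ and $s'_e=\min\{s_e,y'_i\}$. Every elementary set $H$ is compact and contains $\mathbf 1$. By separation, $p$ dominates a point of $\conv(H)$, and then so does $p'$. Thus $p'$ satisfies $\mathcal I$ and belongs to $\cl_t(K)$.
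\end{proof}

For packing, cuts with coefficients of both signs, such as flow cover inequalities, cannot be discarded. For $S\subseteq[n]$, we call $K$ \emph{$S$-decreasing} if $y_i=1$ on $K$ for all $i\in S$, and $K$ is closed under setting to zero a continuous variable or a block outside $S$. By Lemma~\ref{lem:maps}, $\cl_t$ preserves this property.

\begin{proposition}\label{prop:shallow-pack}
Let $K\subseteq\cB$ be compact, convex and $S$-decreasing. If $a^Tp\le b$ is valid for an elementary set $H$ of $K$, then
\[
a^Tp\le b+\kappa\max_{i\in J(p)}\,(a_i^Tp_i/y_i)^+\qquad\text{for all }p\in K.
\]
\end{proposition}
\begin{proof}
In type \eqref{eq:L}, lower $y$ as in Lemma~\ref{lem:lattice} and scale each block accordingly. The resulting point lies in $H$.

In type \eqref{eq:A}, write the rows as $Dp\le g$, let $J=J(p)$, and consider the system
\[
\sum_{i\notin J}D_{ki}p_i+\sum_{i\in J}(D_{ki}p_i/y_i)^+\zeta_i\le g_k\quad\forall k\in[t],\qquad\zeta\in[0,1]^J.
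\]
It holds at $\zeta=y_J$, because $p$ stays in $K$ when the blocks $i\in J$ with $D_{ki}p_i<0$ are set to zero. Take a vertex maximizing $a^Tp[\zeta]$, and round its at most $t$ fractional entries down. This gives a point of $H$.

In both types, the value of the point in $H$ is at least $a^Tp-\kappa\max_{i\in J(p)}(a_i^Tp_i/y_i)^+$.
\end{proof}

\section{A selection operator for covering constraints}\label{sec:selection}

We represent a polytope $Q$ by a homogeneous linear system that projects onto $\cone(Q)=\{(\lambda,\lambda z):\lambda\ge0,\ z\in Q\}$, where $\cone(\emptyset)=\{0\}$. Its \emph{size} is the number of variables and constraints. Intersections and convex hulls of unions correspond to intersections and sums of cones \citep{Bal}.

In this section, $Q\subseteq[0,1]^V$ for a finite set $V$, and $w(S)=\sum_{e\in S}w_e$. A \emph{selection outside $S$} of a point $z$ is a convex combination
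\[
z=\sum_{e\in V\setminus S}\lambda_ez^e,\qquad\text{where $z^e\in Q$ and $z^e_e=1$ whenever $\lambda_e>0$.}
\]
Every selection satisfies $\lambda_e\le z_e$.

For a monotone Boolean formula $\phi$, \citet{FHW} define $\phi(Q)$ as follows. A variable $e$ becomes $\{z\in Q:z_e=1\}$, a conjunction becomes an intersection, and a disjunction becomes the convex hull of a union. We let the constants $1$ and $0$ become $Q$ and $\emptyset$. Two facts follow by induction on $\phi$. First, $\phi(Q)\subseteq Q$ contains all binary points of $Q$ that satisfy $\phi$. Second, if $\phi$ is false on the incidence vector of $S$, then every point of $\phi(Q)$ has a selection outside $S$.

\begin{proposition}\label{prop:formula}
Given $w\in\Z^V_\ge$ and a rational number $d$, a monotone formula for the condition $w^Tz\ge d$ on $\{0,1\}^V$ can be constructed in polynomial time.
\end{proposition}

\noindent The proof is in the appendix. A formula gives no control over which element is selected. For small weights, we obtain such control from the sorting network of \citet{AKS}, which has depth $\bigO(\log U)$ on $U$ wires and can be constructed in polynomial time.

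\begin{lemma}\label{lem:network}
Let $u\in\Z^V_\ge$ and $\sigma\in\{0,\dots,u(V)\}$. One can construct a polytope $\Psi_{u,\sigma}(Q)\subseteq Q$, increasing the size by a factor polynomial in $u(V)+|V|$, that contains all binary $z\in Q$ with $u^Tz\ge\sigma$. If $u(S)<\sigma$, then every $z\in\Psi_{u,\sigma}(Q)$ has a selection outside $S$ with
\[
\lambda_e\le\frac{u_ez_e}{\sigma-u(S)}\qquad\text{for all }e\in V\setminus S.
\]
\end{lemma}
\begin{proof}
For $\sigma=0$, take $Q$. Otherwise, take a network that sorts $u(V)$ bits in nonincreasing order, and assign $u_e$ inputs to each $e\in V$. Create a node for every wire before the first layer and after each layer.

Each comparator has six arcs from its input nodes to its output nodes, labeled by pairs of input bits. For each of the labels $(1,0)$ and $(0,1)$, one arc leads from the input with bit $1$ to the output carrying the maximum. For the label $(1,1)$, there are two straight arcs and two crossing arcs. A wire that is idle in a layer has one arc, labeled $1$. A \emph{setting} discards, at each comparator, either the straight or the crossing pair labeled $(1,1)$.

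Introduce a vector $Y_\pi\in\cone(Q)$ for every directed path $\pi$, including single nodes. There are polynomially many paths. Require $z\in Q$ and the following conditions.
\begin{enumerate}
\item[(i)] For every setting and every $\pi$ that does not start at an input of the network, $Y_\pi$ is the sum of $Y_{\pi'}$ over the backward extensions $\pi'$ of $\pi$ by one arc of the setting. The same holds for forward extensions if $\pi$ does not end at an output. This gives at most four distinct vector equations per path.
\item[(ii)] $Y_\pi=(1,z)$ if $\pi$ is one of the first $\sigma$ output nodes.
\item[(iii)] If $\pi$ is an input node assigned to $e$, then the first coordinate and the $e$-coordinate of $Y_\pi$ both equal $z_e$.
\end{enumerate}

Let $z\in Q$ be binary with $u^Tz\ge\sigma$, and run the network on $z$. Call a node active if it carries $1$, and an arc active if its label matches the actual bits. In every setting, each active node has exactly one active incoming arc and one active outgoing arc, except at the ends of the network. Thus (i)--(iii) hold if $Y_\pi=(1,z)$ on paths whose nodes and arcs are all active, and $Y_\pi=0$ otherwise.

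Now let $z\in\Psi_{u,\sigma}(Q)$. Run the network on the incidence vector of $S$, and keep the crossing pair exactly at the comparators that swap their inputs. In this setting, every arc that enters a node carrying $0$ leaves a node carrying $0$. The outputs $u(S)+1,\dots,\sigma$ carry $0$. Expanding them backward by (i) writes $(\sigma-u(S))(1,z)$ as a sum of vectors $Y_\pi$ over distinct input--output paths, all starting at inputs of elements outside $S$.

Expand an input of $e$ forward in the same setting. By (iii), the first coordinates of the resulting vectors sum to $z_e$. Since $Q\subseteq[0,1]^V$, each of these vectors has its $e$-coordinate equal to its first coordinate. Grouping the paths by $e$ gives the required selection.
\end{proof}

We now combine the two operators, separating large and small weights as \citet{BFHS} do. The result is a constructive form of the knapsack cover inequalities of \citet{CFLP}.

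\begin{proposition}\label{prop:selection}
Let $w\in\Z^V_\ge$, $d\in\Z_>$ and $\delta\in(0,1)$. One can construct a polytope $\Gamma_{w,d}(Q)\subseteq Q$ that contains all binary $z\in Q$ with $w^Tz\ge d$, increasing the size by a factor polynomial in $1/\delta$ and the encoding length of $(w,d)$. If $h=d-w(S)>0$, then every $z\in\Gamma_{w,d}(Q)$ has a selection outside $S$ with
\begin{equation}\label{eq:spread}
\lambda(F)\le\frac1h\sum_{e\in F}w_ez_e+\delta\qquad\text{for all }F\subseteq V\setminus S.
\end{equation}
\end{proposition}
\begin{proof}
Let $\tau$ range over the powers of two in $[1,2d)$, and let $g=\delta\tau/(4|V|)$. If $w_e\ge\tau$, set $w'_e=w_e$ and $u_e=0$. Otherwise, set $w'_e=0$ and $u_e=\lceil w_e/g\rceil$. Let $\phi_{\tau,\sigma}$ be the formula of Proposition~\ref{prop:formula} for $w'^Tz\ge d-g\sigma$, and define
\[
\Gamma_{w,d}(Q)=\bigcap_\tau\ \conv\bigcup_{\sigma=0}^{u(V)}\bigl(\phi_{\tau,\sigma}(Q)\cap\Psi_{u,\sigma}(Q)\bigr).
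\]
The size bound holds because $u_e\le4|V|/\delta+1$. For each $\tau$, a binary $z\in Q$ with $w^Tz\ge d$ belongs to the term $\sigma=u^Tz$.

Choose $\tau$ with $h\le\tau<2h$. The conclusion is preserved by convex combinations, so we may assume that $z$ lies in a single term $\sigma$.

Suppose first that $w'(S)<d-g\sigma$. Then $\phi_{\tau,\sigma}$ yields a selection outside $S\cup\{e:w_e<\tau\}$. Every selected element has $w_e\ge h$, and so $\lambda_e\le z_e\le w_ez_e/h$.

Otherwise, let $\eta=g|V|<\delta h/2$. Then $g\sigma\ge h+w(S)-w'(S)\ge h+gu(S)-\eta$, so $g(\sigma-u(S))\ge h-\eta>0$. Lemma~\ref{lem:network} gives a selection with $(h-\eta)\lambda(F)\le\sum_{e\in F}w_ez_e+\eta$. As $\lambda(F)\le1$, this implies \eqref{eq:spread}.
\end{proof}

\section{Approximate formulations for covering problems}\label{sec:covering}

Consider a covering program and a rational $\delta\in(0,1/2)$. We first discretize the continuous variables. The positive coordinates of the vertices of $\conv(X)$ are at least $2^{-N^{\bigO(1)}}$. Hence we can choose $B=N^{\bigO(1)}+\bigO(\log(1/\delta))$ so that rounding them up to multiples of $1/(2^B-1)$ multiplies each by at most $1+\delta$. Substitute
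\[
s_e=\frac1{2^B-1}\sum_{b=0}^{B-1}2^b\xi_{eb},\qquad0\le\xi_{eb}\le y_i\le1\quad(e\in C_i).
\]
Write $z=(y,\xi)\in[0,1]^V$ and $P(z)=(y,s)$. After multiplication by $2^B-1$, each row of \eqref{eq:rows} has the form $w^Tz\ge\hat d$ with nonnegative integer data. Let $Q_0$ be the resulting polytope, so that $P(Q_0)\subseteq R$, and let
\[
Q_{k+1}=Q_k\cap\bigcap_{\text{rows with }\hat d>0}\Gamma_{w,\hat d}(Q_k).
\]
Every $Q_k$ contains all binary points of $Q_0$.

For $Z\subseteq[n]$, let $P_Z(z)$ be $P(z)$ with the blocks in $Z$ set to zero. A point \emph{misses} $Z$ if $y_i<1$ for all $i\in Z$. For $z\in Q_k$, let $\mu_k(z,Z)$ be the least probability of missing $Z$ over all finitely supported random points of $Q_k$ with mean $z$. This minimum is attained. Indeed, merging outcomes shows that it is the least weight on the first point in a convex combination of one point of $Q_k$ and one point of each face $Q_k\cap\{y_i=1\}$, $i\in Z$, and this is a linear program.

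\begin{definition}
A set $K\subseteq\cB$ is \emph{$(L,\eta)$-attained} if, for all $k\ge0$, $z\in Q_{k+L}$ and $Z\subseteq[n]$, there is $p\in K$ with
\[
P_Z(z)\ge\bigl(\mu_k(z,Z)-\eta\bigr)\,p.
\]
\end{definition}

\noindent For $Z=\emptyset$, we have $\mu_k=1$, and this is the approximation we seek. Allowing arbitrary $Z$ is what makes induction on the number of rounds possible.

\begin{lemma}\label{lem:base}
The relaxation $R$ is $(1,\delta)$-attained.
\end{lemma}
\begin{proof}
Let $z\in Q_{k+1}$ and $q=\mu_k(z,Z)-\delta$. We may assume $q>0$. Define $z'_e=0$ for the coordinates belonging to blocks in $Z$, and $z'_e=\min\{z_e/q,1\}$ for the others. This vector respects the variable upper bounds. If it satisfies all rows, we take $p=P(z')$.

Suppose that $w^Tz'<\hat d$ for some row. Let $S=\{e:z'_e=1\}$, and let $F$ contain the remaining coordinates of the blocks outside $Z$. Then $h=\hat d-w(S)>\sum_{e\in F}w_ez_e/q$. Proposition~\ref{prop:selection} gives a selection outside $S$, with points in $Q_k$, such that $\lambda(F)<q+\delta$. A selected element outside $F$ belongs to a block $i\in Z$, and $z^e_e=1$ then forces $y_i=1$ in $z^e$. Hence $\mu_k(z,Z)\le\lambda(F)<q+\delta$, a contradiction.
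\end{proof}

\begin{lemma}\label{lem:step}
Let $T=\lceil(\kappa/\delta)\ln(1/\delta)\rceil$. If a compact, convex and increasing set $K$ is $(L,\eta)$-attained with $\eta\ge0$, then $\cl_t(K)$ is $(TL,\eta+2\delta)$-attained.
\end{lemma}
\begin{proof}
Let $z\in Q_{k+TL}$, $Z\subseteq[n]$ and $\mu=\mu_k(z,Z)$. We may assume $\mu>\eta+2\delta$. By Proposition~\ref{prop:shallow}, applied to $P_Z(z)/(\mu-\eta-2\delta)$, it suffices to prove that
\begin{equation}\label{eq:goal}
a^TP_Z(z)\ge\mu-\eta-2\delta
\end{equation}
for every shallow inequality $a^Tp\ge1$. Write $a=(f,v)$. Let $\theta=\delta/\kappa$, and let $E=\{i\notin Z:f_i>\theta\}$ be the set of expensive blocks.

We define random points $z^l=(y^l,\xi^l)\in Q_{k+(T-l)L}$ for $l=0,\dots,T$, starting with $z^0=z$. Given $z^l$, let
\[
E_l=\{i\in E:y^l_i<1\},\qquad U_l=\sum_{i\in E_l}f_iy^l_i.
\]
For $l<T$, let $m_l=\mu_{k+(T-l-1)L}(z^l,Z\cup E_l)$, and let $z^{l+1}$ be a random point with conditional mean $z^l$ that attains this minimum. Every $z^l$ has mean $z$, and a coordinate that equals one stays equal to one.

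We first claim that
\begin{equation}\label{eq:phase}
a^TP_Z(z^l)\ge U_l+m_l-\eta-\delta.
\end{equation}
The left-hand side is at least $U_l+a^TP_{Z\cup E_l}(z^l)$, so the claim is clear if $q=m_l-\eta\le0$. Otherwise, the hypothesis gives $p\in K$ with $P_{Z\cup E_l}(z^l)\ge qp$. The blocks of $p$ in $Z\cup E_l$ are zero. Raise $y_i$ to one in $p$ for all $i\in E\setminus E_l$. The point stays in $K$, and the domination still holds because $y^l_i=1\ge q$. Now $f_i\le\theta$ for all $i\in J(p)$. Shallowness gives $a^Tp\ge1-\delta$, which proves \eqref{eq:phase}.

Next, let $u_l=\E[U_l]$. Since the conditional mean of $z^{l+1}$ is $z^l$,
\[
u_l-u_{l+1}=\E\Bigl[\sum_{i\in E_l\setminus E_{l+1}}f_i\Bigr]\ge\theta\Pr[E_{l+1}\ne E_l].
\]
The random point $z^{l+1}$ lies in $Q_k$ and has mean $z$, so it misses $Z$ with probability at least $\mu$. It misses $Z\cup E_l$ with probability $\E[m_l]$. Therefore,
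\begin{equation}\label{eq:miss}
\E[m_l]\ge\mu-(u_l-u_{l+1})/\theta.
\end{equation}

Let $\Delta=\mu-\eta-\delta-a^TP_Z(z)$. Taking expectations in \eqref{eq:phase} and using \eqref{eq:miss}, we obtain $u_l-u_{l+1}\ge\theta(\Delta+u_l)$, that is,
\[
\Delta+u_{l+1}\le(1-\theta)(\Delta+u_l).
\]
As $u_0\le a^TP_Z(z)$, we have $\Delta+u_0\le1$. Hence $\Delta\le\Delta+u_T\le(1-\theta)^T\le\delta$, which is \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:covering}
Let $t,r\in\Z_>$ and $\epsilon\in(0,1)$. Given the constraints of a covering program, one can construct a linear extended formulation of a polytope $Q$ with $X\subseteq Q\subseteq R$ such that
\[
\min\{(1+\epsilon)p,\mathbf 1\}\in\cl^r_t(R)\qquad\text{for all }p\in Q,
\]
where the minimum is taken coordinatewise. The size and the construction time are $(TN)^{\bigO(T^r)}$, where $T=\bigO\bigl((t^3r/\epsilon)\log(2r/\epsilon)\bigr)$. In particular, they are polynomial for fixed $t$, $r$ and $\epsilon$.
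\end{theorem}
\begin{proof}
Take $\delta=1/\lceil7r/\epsilon\rceil$ and $T$ as in Lemma~\ref{lem:step}, and define
\[
Q=\{p\in R:\ (1+\delta)p\ge P(z)\text{ for some }z\in Q_{T^r}\}.
\]
By the choice of $B$, this polytope contains every vertex of $\conv(X)$. Each of the $T^r$ steps multiplies the size by $(N/\delta)^{\bigO(1)}$, and $1/\delta\le T$.

By Proposition~\ref{prop:shallow}, all iterated closures of $R$ are increasing. Lemmas~\ref{lem:base} and~\ref{lem:step} therefore show that $\cl^r_t(R)$ is $(T^r,(2r+1)\delta)$-attained. Let $p\in Q$, and take $k=0$ and $Z=\emptyset$. We obtain $p'\in\cl^r_t(R)$ with
\[
p'\le\frac{1+\delta}{1-(2r+1)\delta}\,p\le(1+\epsilon)p.
\]
The point $\min\{(1+\epsilon)p,\mathbf 1\}$ lies in $\cB$ and dominates $p'$, so it lies in $\cl^r_t(R)$.
\end{proof}

\section{Approximate formulations for packing problems}\label{sec:packing}

Consider a packing program. Add the bounds $y_i\le1$ to its rows, and write row $j$ as $\sum_iM_{ji}p_i\le d_j$. For $S\subseteq[n]$, let $o^S$ be the point with $s=0$ whose $y$-part is the incidence vector of $S$. Let $d^S=d-Mo^S$ and
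\[
R(S)=\{p\in R:\ y_i=1\ \ \forall i\in S,\quad M_{ji}p_i\le d^S_jy_i\ \ \forall j,\ \forall i\notin S\}.
\]
This set is $S$-decreasing and contains all points of $X$ with $y_i=1$ for $i\in S$. It is nonempty exactly when $d^S\ge0$. Also, $R(S')\subseteq R(S)$ for $S'\supseteq S$.

For $d^S\ge0$ and $i\notin S$, let $u^S_{ji}(p)=M_{ji}p_i/d^S_j$ if $d^S_j>0$, and $u^S_{ji}(p)=0$ otherwise. Then $\sum_{i\notin S}u^S_{ji}(p)\le1$ on $R(S)$.

We define polytopes $Q_L(S)$ recursively. They are empty if $R(S)$ is empty. Otherwise, $Q_0(S)=R(S)$, and $Q_{L+1}(S)$ consists of the points $p$ that, for every row $j$, can be written as a convex combination
\begin{equation}\label{eq:pack-rec}
p=\lambda_0p^0+\sum_{i\notin S}\lambda_ip^i,\qquad\lambda_i=u^S_{ji}(p),\quad p^0\in Q_L(S),\quad p^i\in Q_L(S\cup\{i\}).
\end{equation}
Terms of weight zero are omitted. These conditions are linear in the vectors $(\lambda_i,\lambda_ip^i)$, so $Q_L(S)$ has size $N^{\bigO(L+1)}$.

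We have $Q_1(S)\subseteq R(S)$, and hence $Q_{L+1}(S)\subseteq Q_L(S)$ by induction. Moreover, $X\cap R(S)\subseteq Q_L(S)$. Indeed, for such a point, $\lambda_i>0$ implies $y_i=1$, so all points in \eqref{eq:pack-rec} can be taken equal to $p$.

The analysis samples rows according to dual multipliers, an idea that we take from \citet{EFRW}.

\begin{lemma}\label{lem:heavy}
Let $p\in Q_{L+T}(S)$ with $T\ge1$, let $\theta>0$, and let $\pi$ be a probability distribution on the rows. For $i\notin S$, define the load $\ell_i=\sum_j\pi_ju^S_{ji}$. There is a random pair $(S',p')$ with $S'\supseteq S$, $p'\in Q_L(S')$ and $\E[p']=p$ such that
\[
\E\Bigl[\sum_{i\in W}\ell_i(p')\Bigr]\le\frac1{\theta T},\qquad\text{where }W=\{i\notin S':\ell_i(p')>\theta y'_i\}.
\]
\end{lemma}
\begin{proof}
Start from $(S,p)$ and make $T$ steps. From the current pair $(S',p')$, draw $j$ according to $\pi$, and move to a term of the decomposition \eqref{eq:pack-rec} of $p'$ with probability equal to its weight. If term $i\ne0$ is chosen, add $i$ to $S'$. The mean is preserved.

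A block $i\notin S'$ is added with probability $\sum_j\pi_ju^{S'}_{ji}(p')\ge\ell_i(p')$. Here we use that $d^{S'}\le d^S$, and that $M_{ji}p'_i=0$ when $d^{S'}_j=0$.

Consider the potential $\sum_{i\notin S'}\min\{\ell_i(p'),\theta y'_i\}$. It is nonnegative and initially at most one. For $i\notin W\cup S'$, bounding the next term by the next load shows that the term does not increase in expectation. For $i\in W$, the current term is $\theta y'_i$. The next term has expectation at most $\theta(y'_i-\ell_i(p'))$, since it vanishes when $i$ is added, and $y_i=1$ in that event. Thus each step lowers the expected potential by at least $\theta\,\E[\sum_{i\in W}\ell_i(p')]$. The claimed bound therefore holds at the start of one of the $T$ steps.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $d^S\ge0$, $0\le k<r$ and $\gamma=(\kappa+1)^r$. Suppose that $a^T(p-o^S)\le b$ is valid for an elementary set of $\cl^k_t(R(S))$. Then $b\ge0$, and there is a distribution $\pi$ whose loads satisfy
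\[
a_i^Tp_i\le\gamma b\,\ell_i(p)\qquad\text{for all $p\in R(S)$ and $i\notin S$.}
\]
\end{lemma}
\begin{proof}
Let $K$ be any iterated closure of $R(S)$. Every elementary set of $K$ contains $X\cap R(S)$, and in particular $o^S$. This shows $b\ge0$.

Let $\bar a^T(p-o^S)\le\bar b$ be valid for an elementary set of $K$, and let $p\in K$. For $i\in J(p)$, adding the single block $p_i/y_i$ to $o^S$ gives a point of $X\cap R(S)$, and so $\bar a_i^Tp_i/y_i\le\bar b$. By Proposition~\ref{prop:shallow-pack}, $\bar a^T(p-o^S)\le(\kappa+1)\bar b$. Hence shrinking $K$ toward $o^S$ by the factor $\kappa+1$ gives a subset of $\cl_t(K)$. Applying this $k+1$ times yields $a^T(p-o^S)\le\gamma b$ on $R(S)$.

For $i\notin S$, let $\mathcal C_i$ be the cone of blocks with $y_i\ge0$, $0\le s_e\le y_i$ and $M_{ji}p_i\le d^S_jy_i$ for all $j$. Blocks that are feasible for the following linear program give a point of $R(S)$ when added to $o^S$. Thus
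\[
\max\Bigl\{\sum_{i\notin S}a_i^Tp_i:\ p_i\in\mathcal C_i\ \ \forall i\notin S,\quad\sum_{i\notin S}u^S_{ji}(p)\le1\ \ \forall j\Bigr\}\le\gamma b.
\]
By duality, there are multipliers $\nu_j\ge0$ of sum at most $\gamma b$ with $a_i^Tp_i\le\sum_j\nu_ju^S_{ji}(p)$ on $\mathcal C_i$. Take any distribution $\pi$ with $\gamma b\,\pi\ge\nu$.
\end{proof}

\begin{theorem}\label{thm:packing}
Let $t,r\in\Z_>$ and $\epsilon\in(0,1)$. There are explicit numbers $1/(1+\epsilon)\le\beta\le\alpha\le1$, with $\alpha=\beta$ if $r=1$, for which the following holds. Given the constraints of a packing program, one can construct a linear extended formulation of a polytope $Q$ with $X\subseteq Q\subseteq R$ such that
\[
(\alpha y,\beta s)\in\cl^r_t(R)\qquad\text{for all }(y,s)\in Q.
\]
The size and the construction time are $N^{(2t)^{\bigO(r)}/\epsilon^2}$.
\end{theorem}
\begin{proof}
Set
\[
\delta=\frac1{\lceil4r^2/\epsilon\rceil},\qquad\rho=\frac1{1+2\delta},\qquad\gamma=(\kappa+1)^r,\qquad\theta=\frac\delta{\kappa\gamma},\qquad T=\frac{\kappa\gamma^2}{\delta^2}.
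\]
Let $\alpha_k=\rho^k$ and $\beta_k=\rho^{k(k+1)/2}$. Let $\Lambda_S^{\alpha,\beta}$ be the linear map that multiplies $y_i$ by $\alpha$ for $i\notin S$, and all continuous variables by $\beta$. We prove by induction on $k\le r$ that
\begin{equation}\label{eq:pack-ind}
\Lambda_S^{\alpha_k,\beta_k}(p)\in\cl^k_t(R(S))\qquad\text{for all $S$ and all }p\in Q_{kT}(S).
\end{equation}
The case $k=0$ is clear.

Let $k<r$, $p\in Q_{(k+1)T}(S)$ and $K=\cl^k_t(R(S))$. Let $a^T(q-o^S)\le b$ hold for all points $q$ of an elementary set of $K$. Take $\pi$ from Lemma~\ref{lem:dual}, and take $(S',p')$ and $W$ from Lemma~\ref{lem:heavy} with $L=kT$. By induction,
\[
\Lambda_{S'}^{\alpha_k,\beta_k}(p')\in\cl^k_t(R(S'))\subseteq K.
\]
Modify this point in two ways. First, multiply the continuous variables of all blocks outside $S'\setminus S$ by $\alpha_k$. Second, with probability $1-\alpha_k$, set all blocks in $S'\setminus S$ to zero. The resulting point $q$ lies in $K$, because $K$ is convex and $S$-decreasing. Since $y'_i=1$ for $i\in S'$, the conditional mean of $q$ is $\Lambda_S^{\alpha_k,\alpha_k\beta_k}(p')$. Hence
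\[
\E[q]=\Lambda_S^{\alpha_k,\alpha_k\beta_k}(p).
\]

Let $\bar q\in K$ be obtained from $q$ by setting the blocks in $W$ to zero. Every $i\in J(\bar q)$ lies outside $S'\cup W$, and its $y$-coordinate in $\bar q$ is $\alpha_ky'_i$. By Lemma~\ref{lem:dual},
\[
a_i^T\bar q_i\le\gamma b\,\ell_i(\bar q)\le\gamma b\,\alpha_k\ell_i(p')\le\gamma b\,\theta\,\alpha_ky'_i.
\]
Proposition~\ref{prop:shallow-pack} now gives $a^T(\bar q-o^S)\le b+\kappa\gamma\theta b=(1+\delta)b$. The removed blocks contribute
\[
\E[a^T(q-\bar q)]\le\gamma b\,\E\Bigl[\sum_{i\in W}\ell_i(p')\Bigr]\le\frac{\gamma b}{\theta T}=\delta b.
\]
Thus $a^T(\E[q]-o^S)\le(1+2\delta)b$. The point
\[
o^S+\rho(\E[q]-o^S)=\Lambda_S^{\alpha_{k+1},\beta_{k+1}}(p)
\]
therefore satisfies the chosen inequality. This point does not depend on the inequality, so it lies in $\cl_t(K)$. This proves \eqref{eq:pack-ind}.

Finally, take $Q=Q_{rT}(\emptyset)$, $\alpha=\alpha_r$ and $\beta=\beta_r$. We have $R(\emptyset)\subseteq R$ and $1/\beta\le e^{\delta r(r+1)}\le e^{\epsilon/2}\le1+\epsilon$. Also, $rT=(2t)^{\bigO(r)}/\epsilon^2$.
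\end{proof}

\section{Algorithms, few constraints and general integer variables}\label{sec:consequences}

Optimizing over $Q$ and scaling the solution as in Theorems~\ref{thm:covering} and~\ref{thm:packing} gives the following result.

\begin{corollary}\label{cor:algorithm}
Fix $t$, $r$ and $\epsilon$. For a covering program with a nonnegative objective, one can compute in polynomial time a lower bound $\zeta\le\OPT$ and a point of $\cl^r_t(R)$ of cost at most $(1+\epsilon)\zeta$. For a packing program with a nonnegative objective, one can compute an upper bound $\zeta\ge\OPT$ and a point of $\cl^r_t(R)$ of value at least $\zeta/(1+\epsilon)$.
\end{corollary}

\noindent Hence any polynomial-time procedure that rounds points of a fixed-rank split closure of these programs, with a guarantee relative to the value of the point, gives an approximation algorithm. The additional loss is a factor $1+\epsilon$, and no cut has to be separated.

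Taking $t=m$ and $r=1$, so that $\cl_t(R)=\conv(X)$, answers the questions of \citet{GMY} and, for bounded variables, that of \citet{Pri}.

\begin{corollary}\label{cor:fixed}
For fixed $m$ and $\epsilon$, covering and packing programs with $m$ constraints have objective-independent linear relaxations, constructible in polynomial time, with integrality gap at most $1+\epsilon$ for all nonnegative objectives. In the packing case, $\conv(X)\subseteq Q\subseteq(1+\epsilon)\conv(X)$, so the objective may have arbitrary signs.
\end{corollary}

Both corollaries extend to variables $y_i\in\{0,\dots,h_i\}$, with $0\le y_i\le h_i$ in the definition of $\cB$. Write $h_i$ as a sum of $\bigO(\log(h_i+1))$ positive integers $c_{ib}$ whose subset sums are $0,\dots,h_i$, and substitute
\[
y_i=\sum_bc_{ib}y_{ib},\qquad s_e=\sum_bc_{ib}s_{eb},\qquad0\le s_{eb}\le y_{ib},\qquad y_{ib}\in\{0,1\}.
\]
A continuous variable in $[0,1]$ with no variable upper bound is given its own binary variable, with zero column and zero cost.

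The map back to the original variables is linear and nonnegative. It sends the new feasible set and relaxation onto the original ones. Pulling back $\Pi$ or $D$ shows that every original elementary set contains the image of a new one. By induction, the new $r$-th closure is mapped into the original $r$-th closure, and the guarantees carry over.

\section{Conclusion and further research}\label{sec:conclusion}

For bounded covering and packing mixed-integer programs with nonnegative objectives, one linear program of polynomial size matches any fixed number of rounds of split cuts up to a factor $1+\epsilon$. The same holds for lattice and aggregation cuts of fixed dimension.

The matching polytope, which is obtained after one round of split cuts, shows two limits. First, the exponent in Theorem~\ref{thm:packing} must be $\Omega(1/\epsilon)$, by the lower bound of \citet{Sin}. Second, covering and packing rows cannot be mixed. \citet{BP} show that, for each fixed $c\in(0,1)$, a relaxation of the perfect matching polytope that satisfies the degree equations and gives every odd cut a value of at least $c$ needs exponential size. So with both kinds of rows, no constant factor is possible in polynomial size, even for one round.

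Our exponents grow exponentially with $r$, whereas they are linear in $r$ for the Chv\'atal--Gomory closure of set cover \citep{FHW}. We do not know whether split cuts require the faster growth. It is also open whether the optimal value over the closure itself can be approximated within $1+\epsilon$ from both sides in polynomial time.

\appendix
\section{Appendix}

We prove Proposition~\ref{prop:formula}. The circuits of \citet{BW} give formulas of quasi-polynomial size. We also work with the binary digits of the weights, but use a Newton-type search on a convex function, in which each step takes a constant number of bits. The notation is local to this appendix.

If $d\le0$, the formula is the constant $1$. Otherwise, round $d$ up to an integer. Let $\nu=|V|\ge1$, and let $B\ge2$ be such that $d$ and all weights are below $2^B$. Put $\Lambda=\nu+B$, and call a number \emph{small} if its absolute value is $\Lambda^{\bigO(1)}$. Thresholds with small nonnegative integer weights have monotone formulas of depth $\bigO(\log\Lambda)$, obtained by unfolding a sorting network.

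We use the game of \citet{KW}. Alice holds $S\subseteq V$ with $w(S)\ge d$, and Bob holds $S'\subseteq V$ with $w(S')<d$. We construct a protocol tree of depth $\bigO(\log\Lambda)$ with a polynomial-size monotone formula at each leaf. That formula will be true on every input of Alice that agrees with her messages, and false on every input of Bob that agrees with his. Replacing Alice's nodes by disjunctions and Bob's nodes by conjunctions then gives the required formula.

\paragraph{Residual demands.}
Write $w=\sum_{k=1}^B2^{B-k}w^k$ and $d=\sum_{k=1}^B2^{B-k}d^k$ with binary $w^k$ and $d^k$. Let $w^k=0$ and $d^k=0$ for $k>B$. For a set $I$, define $r_0(I)=0$ and
\[
r_k(I)=2r_{k-1}(I)+d^k-w^k(I).
\]
Then $r_k(I)=2^{k-B}(d-w(I))$ for $k\ge B$. Once this sequence is at least $\nu$, or at most $-1$, it stays so. Thus $r_k(S)<\nu$ and $r_k(S')\ge0$ for all $k$.

Let $a_k=\max\{r_k(S),-1\}\in[-1,\nu]$ and $b_k=\min\{r_k(S'),\nu\}\in[0,\nu]$. We have $a_0=b_0=0$, $a_B\le0<b_B$, and
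\begin{equation}\label{eq:carry}
w^k(S)\ge d^k+2a_{k-1}-a_k,\qquad w^k(S')\le d^k+2b_{k-1}-b_k.
\end{equation}
These inequalities follow from the recurrence if term $k-1$ was not truncated. If it was, their right-hand sides are $d^k-1$ and $d^k+\nu$, respectively.

Define
\[
\alpha(x)=\sum_{k\ge1}(x-k)^+a_k,\qquad\beta(x)=\sum_{k\ge1}(x-k)^+b_k,\qquad F=\beta-\alpha.
\]
We only use points $x\le B+1$ whose denominators are small powers of two. At such a point, the players can \emph{announce} $\alpha(x)$ and $\beta(x)$ with $\bigO(\log\Lambda)$ bits. For $x\le1$, both values are known to be zero and nothing is sent.

\paragraph{Violations.}
The announced values contain a \emph{violation} if one of the following holds on the announced points:
\begin{enumerate}
\item[(i)] $F$ fails to be nonnegative, nondecreasing or convex;
\item[(ii)] $F(x+1)>2F(x)$ for an integer $x$.
\end{enumerate}
We claim that a violation supplies a leaf formula.

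Each function $(x-k)^+$ is nonnegative, nondecreasing and convex. In case (i), clearing denominators therefore gives small nonnegative integers $\mu_1,\dots,\mu_B$ with $\mu^Ta\ge\mu^Tb+1$, where both sides are determined by the announcements. Let $\lambda\ge1$ be least with $2^\lambda>\nu\|\mu\|_1$. Sum the inequalities \eqref{eq:carry} of index $k+l$ with multipliers $\mu_k2^{\lambda-l}$, for $k\in[B]$ and $l\in[\lambda]$. The sums over $l$ telescope. We obtain a known vector $u$ with small nonnegative integer entries and a known integer $d'$ such that
\[
u(S)\ge d'+2^\lambda\mu^Ta-\nu\|\mu\|_1>d'+2^\lambda\mu^Tb\ge u(S').
\]
In case (ii), the multipliers $(x+1-k)^+$ give, in the same way,
\[
u(S)\ge d'+2\alpha(x)-\alpha(x+1)>d'+2\beta(x)-\beta(x+1)\ge u(S').
\]
In both displays, the first inequality depends only on Alice's announcements being true, and the last only on Bob's. A small threshold formula is thus a valid leaf. The protocol stops as soon as a violation appears.

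\paragraph{The search.}
The players first announce their values at $B-1$, $B$ and $B+1$. The second difference of $F$ there is $b_B-a_B\ge1$. If there is no violation, it follows that $F(B)+1\le F(B+1)\le2F(B)$. Set $\rho_0=F(B)/25\ge1/25$.

For $\rho>0$, let
\[
q(x,\rho)=\lfloor\beta(x)/\rho\rfloor-\lfloor\alpha(x)/\rho\rfloor,\qquad\text{so that}\qquad|q(x,\rho)-F(x)/\rho|<1.
\]
The \emph{reading} at $(x,\rho)$ is the residue of $q(x,\rho)$ in $\{0,\dots,127\}$. The players obtain it by exchanging their two floors modulo $128$, and they never take the same reading twice. A state $(x,h,\rho)$ is \emph{accepted} if the reading at $(x,\rho)$ is at least $20$ and the reading at $(x+h,\rho)$ is at most $60$. The initial state $(B,1,\rho_0)$ is accepted, and its readings equal the corresponding values of $q$.

From an accepted state with $\rho\ge1/61$, the players take readings at $x-ih/8$ for $i=1,\dots,8$, with the same $\rho$.
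\begin{itemize}
\item If the reading at $x-h$ is at least $20$, the next state is $(x-h,2h,\rho)$. It is automatically accepted.
\item Otherwise, there are consecutive grid points $x'$ and $x'+h/8\le x$ whose readings are at most $19$ and at least $20$, respectively. For the first such pair, the next state is $(x',h/8,\rho/2)$.
\end{itemize}
The search ends when $\rho<1/61$ or the next state is not accepted.

There are $\bigO(\log\Lambda)$ moves of the second kind, since $\rho_0$ is small. The right endpoint $x+h$ never increases, and accepted states have $x>1$, so $h<B$. Hence there are also $\bigO(\log\Lambda)$ moves of the first kind. The search uses $\bigO(\log\Lambda)$ bits, and all denominators stay small.

Let $(x_k,h_k,\rho_k)$, $k=0,\dots,L$, be the accepted states, and let $e_k=x_k+h_k$. Let $c_k\in[0,60]$ be the reading at $(e_k,\rho_k)$, and let $g_k=\rho_k(q(e_k,\rho_k)-c_k)$. Then $g_0=0$, and
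\begin{equation}\label{eq:wrap}
g_k\in128\rho_k\Z,\qquad g_k-\rho_k<F(e_k)<g_k+61\rho_k.
\end{equation}

Write $(x,h,\rho)$ for the last accepted state. The players announce their values at $x+h$, at $x-ih/8$ for $0\le i\le8$, and at $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$. Suppose that there is no violation. We claim that $g_L>0$.

Since $F(e_L)\ge0$, \eqref{eq:wrap} gives $g_L\ge0$. Assume $g_L=0$. Then $0\le F<61\rho$ at $x+h$ and at all points $x-ih/8$. So the readings at these points with unit $\rho$ equal $q$, and $F(x)>19\rho$.

If $\rho<1/61$, then $0<F(x)<1$. As $F$ is integral at integer points, we get $F(\lfloor x\rfloor)=0<F(\lfloor x\rfloor+1)$, a violation of type (ii).

Otherwise, a state $(x',h/8,\rho/2)$ was rejected. We have $F(x')<20\rho$ and $F(x'+h/8)>19\rho$. Monotonicity and convexity give
\[
0\le F(x'+h/8)-F(x')\le\frac{F(x+h)-F(x)}8<\frac{42\rho}8.
\]
Both values therefore lie between $13.75\rho$ and $25.25\rho$. Their readings with unit $\rho/2$ lie in $[27,51]$, so the state was accepted. This contradiction proves the claim.

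\paragraph{Locating a violation.}
We have $g_k=g_k^B-g_k^A$, where Bob knows $g^B_k=\rho_k\lfloor\beta(e_k)/\rho_k\rfloor$ and Alice knows $g^A_k=\rho_k(\lfloor\alpha(e_k)/\rho_k\rfloor+c_k)$. In units of $\rho_L$, the increments of both sequences are small integers. The two totals of the increments are known from the announcements, and Bob's is larger because $g_L>g_0$.

The players add a common small offset to their increments and write them in unary. They descend a formula of depth $\bigO(\log\Lambda)$ for a threshold between the two totals. At a disjunction, Bob picks a child that is true on his string. At a conjunction, Alice picks a child that is false on hers. They reach an index $k$ and an integer $c$ such that Bob's $k$-th increment is at least $c$ and Alice's is less than $c$. They then announce their values at $e_{k-1}$ and $e_k$.

Now $g_k>g_{k-1}$, and both are multiples of $128\rho_k$. Since $\rho_{k-1}\le2\rho_k$, \eqref{eq:wrap} gives
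\[
F(e_k)>g_{k-1}+127\rho_k>g_{k-1}+61\rho_{k-1}>F(e_{k-1}).
\]
As $e_k\le e_{k-1}$, this is a violation.

\paragraph{Constructing the formula.}
It remains to label the paths that no pair of inputs produces. Call a player's messages \emph{coherent} if the values announced by that player meet the following conditions.
\begin{itemize}
\item There is one value per point $x$. It lies in $[-\nu(B+1)^2,\nu(B+1)^2]$ and becomes an integer when multiplied by the denominator of $x$.
\item The second difference at $B$ satisfies $a_B\le0$ for Alice, and $b_B\ge1$ for Bob.
\item The values agree with that player's residues at the announced points, and with that player's final claim about the $k$-th increment.
\end{itemize}
Coherence can be checked from the transcript in polynomial time. A player who follows the protocol is coherent, whatever the other sends. The arguments that led to a violation used only these conditions, applied at announced points. Hence every complete path on which both players are coherent ends in a violation.

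We cut each path when a player first becomes incoherent, and label it $0$ if that player is Alice and $1$ if it is Bob. Every other leaf receives the threshold formula of its violation. The tree has polynomially many nodes, and so the whole formula is constructed in polynomial time. This proves Proposition~\ref{prop:formula}.\hfill$\square$

\end{document}
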